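\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\argmin}{\mathop{\rm arg\,min}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\renewcommand{\v}{\mathbf{v}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\defeq}{\overset{\rm def}{=}}
\newcommand{\cn}[1]{\text{\textcircled{\scriptsize #1}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Fully Implicit Online Learning via Tangent Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fully implicit online learning (FIOL) takes a Bregman proximal step on the whole regularized loss in each round. Song, Liu, Liu, Jiang and Zhang showed that its regret is at most the usual $O(\sqrt T)$ bound of mirror descent minus the accumulated error of linearization. In this paper we give a simpler proof, with the same constants, for both constant and decreasing step sizes. It rests on one fact: a concave function that touches a differentiable function from below stays under the tangent plane at the point of contact. The proof needs no subdifferential calculus, no subgradient at the new iterate and no three-point identity. The same fact gives the logarithmic regret bound and the stability bound for large step sizes.
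\end{abstract}

\section{Introduction}
Most online learning algorithms replace the current loss by a linear model before they take a step. Online mirror descent \cite{BT03} is the standard example. An \emph{implicit update} keeps the loss itself in the subproblem, which makes the method less sensitive to the step size. When the regularizer is kept as well, the algorithm is called \emph{fully implicit online learning} (FIOL) \cite{SLLJZ18}.

The regret of implicit updates has been analyzed several times. \cite{KB10} gives bounds that match those of mirror descent, and \cite{McM10} identifies a gain over linearization for quadratic auxiliary functions. \cite{SJT12} argues through the stability of the iterates, but loses a constant factor and does not obtain the gain. \cite{JGS17} covers implicit updates within a general theory, which first requires generalized Bregman divergences and a regret decomposition. Then \cite{SLLJZ18} proves the theorem considered here: for an arbitrary Bregman divergence, the regret bound of FIOL improves on that of mirror descent by the total error of linearization.

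Among later works, \cite{CO23} uses Fenchel duality to study implicit follow-the-regularized-leader, which is a different algorithm when the step size varies. The shortest derivation of the theorem that we know is obtained from Sections 4 and 5 of \cite{CO20}, and it shares its main steps with \cite{SLLJZ18}. Both select a subgradient at the new iterate that satisfies a variational inequality, which relies on the sum rule for subdifferentials. Both then apply the subgradient inequality, convert the result by the three-point identity of \cite{CT93}, and sum by parts.

In this paper we follow the tangent plane of the auxiliary function $\psi$ at the current iterate. Compared with \cite{SLLJZ18,CO20}, this gives three simplifications. First, the definition of the update already says that a certain concave function touches $\psi$ from below at the new iterate. Comparing two slopes in one variable then suffices, so the second subgradient and the sum rule disappear. Second, this comparison directly relates two consecutive tangent planes, so the three-point identity disappears too. Third, after a constant is added to $\psi$, the sum over rounds telescopes for every non-increasing sequence of step sizes.

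The earlier proofs are already short, and our contribution is an arrangement with fewer ingredients, not a new inequality. Lemma \ref{lem:touch} below is a geometric form of the classical first-order condition for the sum of a smooth and a convex function \cite[Ch.~II]{ET76}. Its consequence Eq.~\eqref{eq:rise} is equivalent to the proximal inequality of \cite[Lemma 3.2]{CT93}. Directional derivatives are used in place of subgradients in \cite{JGS17}, and the regret is split at the optimal value of the subproblem in \cite[Theorem 5.2]{CO20}. None of these results is assumed here. Meanwhile, two constants printed in \cite{SLLJZ18} do not agree with the proofs given there, and we correct them in Remark \ref{rem:const}.

\section{Theory}
\begin{table}[t]
\centering\small
\caption{The steps in the proofs of Theorem \ref{thm:convex}}\label{tb:steps}
\begin{tabular}{lll}
\hline
Purpose & \cite{SLLJZ18} and \cite{CO20} & \textbf{This paper}\\
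\hline
Use the optimality of $\w_{t+1}$ & subgradient at $\w_{t+1}$, chosen by the sum rule & compare two slopes\\
Bring in the comparator & subgradient inequality at $\w_{t+1}$ & evaluate at $\w^*$\\
Relate rounds $t$ and $t+1$ & three-point identity & not needed\\
Bound the cost of one step & minimize a quadratic & the same\\
Sum over $t$ & summation by parts & normalize $\psi$ and telescope\\
\hline
\end{tabular}
\end{table}

We begin with the notation, which follows \cite{SLLJZ18}. Let $\Omega\subseteq\bbR^d$ be closed and convex, let $\|\cdot\|$ be a norm with dual norm $\|\cdot\|_*$, and let $[T]=\{1,\ldots,T\}$. Let $\psi:\Omega\to\bbR$ be continuously differentiable. Its tangent plane at $\v\in\Omega$ and its Bregman divergence are
\[
L_{\v}(\w)\defeq\psi(\v)+\langle\nabla\psi(\v),\w-\v\rangle,
\qquad
B_\psi(\w,\v)\defeq\psi(\w)-L_{\v}(\w).
\]
We assume that $\psi$ is $\alpha$-strongly convex for some $\alpha>0$, i.e., $B_\psi(\w,\v)\ge\frac{\alpha}{2}\|\w-\v\|^2$ on $\Omega$.

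In round $t$ the player chooses $\w_t\in\Omega$ and pays $F_t(\w_t)$. Here $F_t\defeq f_t+r:\Omega\to\bbR$ is the sum of a convex loss and a convex regularizer. With $\w^*$ a minimizer of $\sum_{t=1}^TF_t$ over $\Omega$, the regret is
\[
R_T\defeq\sum_{t=1}^T\big(F_t(\w_t)-F_t(\w^*)\big).
\]
Given $\w_1\in\Omega$ and step sizes $\eta_t>0$, the FIOL iterates are
\begin{equation}
\w_{t+1}\defeq\argmin_{\w\in\Omega}\Big\{F_t(\w)+\frac{1}{\eta_t}B_\psi(\w,\w_t)\Big\}.\label{eq:fiol}
\end{equation}
We write $m_t$ for the minimum value in Eq.~\eqref{eq:fiol}, and $L_t$ for $L_{\w_t}$. For any subgradient $\g_t=f_t'(\w_t)+r'(\w_t)$ at $\w_t$, the error of linearization is
\begin{equation}
\delta_t\defeq F_t(\w_{t+1})-F_t(\w_t)-\langle\g_t,\w_{t+1}-\w_t\rangle\ \ge 0.\label{eq:delta}
\end{equation}

Our only tool is Lemma \ref{lem:touch}.
\begin{lemma}\label{lem:touch}
Let $C:\Omega\to\bbR$ be concave. If $C\le\psi$ on $\Omega$ and $C(\v)=\psi(\v)$, then $C\le L_{\v}$ on $\Omega$.
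\end{lemma}

Eq.~\eqref{eq:fiol} says that the concave function $L_t+\eta_t(m_t-F_t)$ touches $\psi$ from below at $\w_{t+1}$, so this function lies under $L_{t+1}$. Hence, wherever the loss is smaller than $m_t$, the tangent plane must rise. But it can never rise above $\psi$. This limits how much $\w^*$ can gain over the values $m_t$, and we obtain the main theorem of \cite{SLLJZ18}.

\begin{theorem}[{\cite[Theorem 1]{SLLJZ18}}]\label{thm:convex}
Let $\{\w_t\}$ follow Eq.~\eqref{eq:fiol}. Suppose that $G,D>0$ satisfy $\|\g_t\|_*\le G$ and $B_\psi(\w^*,\w_t)\le D^2$ for all $t\in[T]$. If $\eta_1\ge\cdots\ge\eta_T$, then
\begin{equation}
R_T\le\frac{D^2}{\eta_T}+\frac{G^2}{2\alpha}\sum_{t=1}^T\eta_t-\sum_{t=1}^T\delta_t.\label{eq:general}
\end{equation}
In particular,
\begin{align}
\eta_t=\frac{\sqrt{2\alpha}D}{G\sqrt T}\quad&\text{gives}\quad R_T\le\frac{GD\sqrt{2T}}{\sqrt\alpha}-\sum_{t=1}^T\delta_t,\label{eq:fixed}\\
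\eta_t=\frac{\sqrt{\alpha}D}{G\sqrt t}\quad&\text{gives}\quad R_T\le\frac{2GD\sqrt{T}}{\sqrt\alpha}-\sum_{t=1}^T\delta_t.\label{eq:anytime}
\end{align}
\end{theorem}

The complete proof is in the appendix, and Table \ref{tb:steps} compares it with the earlier ones. The three-point identity is not needed because we never expand the divergence $B_\psi(\w_{t+1},\w_t)$. It stays inside $m_t$ until strong convexity is applied.

In \cite{SLLJZ18}, $F_t$ is called $\sigma$-strongly convex w.r.t.\ $\psi$ if $F_t(\w)\ge F_t(\v)+\langle F_t'(\v),\w-\v\rangle+\sigma B_\psi(\w,\v)$ for all $\w,\v\in\Omega$. In that case $F_t-\sigma\psi$ has a supporting affine function at every point, so it is convex. Applying Lemma \ref{lem:touch} to another concave function then gives Theorem \ref{thm:strong}.

\begin{theorem}[{cf.\ \cite[Theorem 2]{SLLJZ18}}]\label{thm:strong}
Let $\{\w_t\}$ follow Eq.~\eqref{eq:fiol} with $\eta_t=\frac{1}{\sigma t}$, where $\sigma>0$. Suppose that $F_t-\sigma\psi$ is convex and $\|\g_t\|_*\le G$ for all $t\in[T]$. Then
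\[
R_T\le\sigma B_\psi(\w^*,\w_1)+\frac{G^2(1+\log T)}{2\alpha\sigma}-\sum_{t=1}^T\delta_t.
\]
\end{theorem}

\begin{remark}\label{rem:const}
The update in \cite{SLLJZ18} is printed with $\frac{1}{2\eta_t}B_\psi$, while the proofs there use $\frac{1}{\eta_t}B_\psi$, as we do. The latter is the only viable reading of the two, because with the printed factor both Eq.~\eqref{eq:fixed} and Eq.~\eqref{eq:anytime} are false. (For that update, Eq.~\eqref{eq:general} with $2\eta_t$ in place of $\eta_t$ gives both bounds with the leading term multiplied by $\frac54$.) Also, Theorem 2 of \cite{SLLJZ18} is printed with $\log T$ in place of $1+\log T$, which fails at $T=1$. Counterexamples are given at the end of the appendix.
\end{remark}

\subsection{Stability under large step sizes}
For linear prediction, \cite{SLLJZ18} also gives a bound that stays finite as the step size tends to infinity, provided the derivatives of the losses are bounded. It is proved there with square roots and eigenvectors of a matrix. In our argument only the lower bound on $m_t$ changes, and it remains a calculation in one variable.

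\begin{proposition}[{cf.\ \cite[Proposition 1]{SLLJZ18}}]\label{prop:stable}
Let $\{\w_t\}$ follow Eq.~\eqref{eq:fiol} with $\psi=\frac12\|\cdot\|_2^2$ and $\eta_t=\eta$. Suppose that $r\ge0$ and $f_t(\w)=\phi_t(\x_t^T\w)$, where $\phi_t:\bbR\to\bbR$ is $\gamma$-strongly convex. Put $p_t=\phi_t'(\x_t^T\w_t)$. Then
\[
R_T\le\frac{\|\w_1-\w^*\|_2^2}{2\eta}+r(\w_1)+\sum_{t=1}^T\frac{\eta\|\x_t\|_2^2\,p_t^2}{2(1+\gamma\eta\|\x_t\|_2^2)}.
\]
\end{proposition}

\section{Conclusion}
In this paper we derived the regret bounds of FIOL from the fact that a concave function touching $\psi$ from below lies under the tangent plane. Beyond this fact, the main theorem needs only the minimum of a scalar quadratic and a telescoping sum. Since no subgradient has to be constructed, the proof of Theorem \ref{thm:convex} holds unchanged in any normed space, as long as the iterates and $\w^*$ exist.

\begin{thebibliography}{SLLJZ18}
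\bibitem[BT03]{BT03} A.~Beck and M.~Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. \emph{Operations Research Letters}, 31(3):167--175, 2003.
\bibitem[CO20]{CO20} N.~Campolongo and F.~Orabona. Temporal variability in implicit online learning. In \emph{NeurIPS}, 2020. arXiv:2006.07503.
\bibitem[CO23]{CO23} K.~Chen and F.~Orabona. Generalized implicit follow-the-regularized-leader. In \emph{ICML}, 2023. arXiv:2306.00201.
\bibitem[CT93]{CT93} G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM Journal on Optimization}, 3(3):538--543, 1993.
\bibitem[ET76]{ET76} I.~Ekeland and R.~Temam. \emph{Convex Analysis and Variational Problems}. North-Holland, 1976.
\bibitem[JGS17]{JGS17} P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari. A modular analysis of adaptive (non-)convex optimization: Optimism, composite objectives, and variational bounds. In \emph{ALT}, 2017. arXiv:1709.02726.
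\bibitem[KB10]{KB10} B.~Kulis and P.~L. Bartlett. Implicit online learning. In \emph{ICML}, 2010.
\bibitem[McM10]{McM10} H.~B. McMahan. A unified view of regularized dual averaging and mirror descent with implicit updates. arXiv:1009.3240, 2010.
\bibitem[SJT12]{SJT12} A.~Saha, P.~Jain, and A.~Tewari. The interplay between stability and regret in online learning. arXiv:1211.6158, 2012.
\bibitem[SLLJZ18]{SLLJZ18} C.~Song, J.~Liu, H.~Liu, Y.~Jiang, and T.~Zhang. Fully implicit online learning. arXiv:1809.09350, 2018.
\end{thebibliography}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:touch}]
For $\w\in\Omega$ and $s\in(0,1]$,
\[
C(\w)\overset{\cn{1}}{\le}C(\v)+\frac{C(\v+s(\w-\v))-C(\v)}{s}
\overset{\cn{2}}{\le}\psi(\v)+\frac{\psi(\v+s(\w-\v))-\psi(\v)}{s},
\]
where \cn{1} is by concavity and \cn{2} is by $C\le\psi$ and $C(\v)=\psi(\v)$. As $s\to0$, the right side tends to $L_{\v}(\w)$.
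\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
By Eq.~\eqref{eq:fiol}, $m_t\le F_t+(\psi-L_t)/\eta_t$ on $\Omega$, with equality at $\w_{t+1}$. So the concave function $L_t+\eta_t(m_t-F_t)$ is at most $\psi$ and equals $\psi$ at $\w_{t+1}$. Lemma \ref{lem:touch} gives
\begin{equation}
L_t+\eta_t(m_t-F_t)\le L_{t+1}.\label{eq:rise}
\end{equation}
Adding a constant to $\psi$ does not change $B_\psi$, so assume $\psi(\w^*)=D^2$. Then the height $h_t\defeq L_t(\w^*)=D^2-B_\psi(\w^*,\w_t)$ is at most $D^2$ for all $t$, and is nonnegative for $t\in[T]$. With $1/\eta_0\defeq0$,
\begin{equation}
m_t-F_t(\w^*)\overset{\cn{1}}{\le}\frac{h_{t+1}-h_t}{\eta_t}\overset{\cn{2}}{\le}\frac{h_{t+1}}{\eta_t}-\frac{h_t}{\eta_{t-1}},\label{eq:upper}
\end{equation}
where \cn{1} is Eq.~\eqref{eq:rise} at $\w^*$, and \cn{2} is by $h_t\ge0$ and $1/\eta_t\ge1/\eta_{t-1}$. Meanwhile, with $s=\|\w_{t+1}-\w_t\|$,
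\begin{equation}
F_t(\w_t)+\delta_t-m_t\overset{\cn{3}}{=}\langle\g_t,\w_t-\w_{t+1}\rangle-\frac{B_\psi(\w_{t+1},\w_t)}{\eta_t}
\overset{\cn{4}}{\le}Gs-\frac{\alpha s^2}{2\eta_t}\le\frac{\eta_tG^2}{2\alpha},\label{eq:lower}
\end{equation}
where \cn{3} is by the definitions of $\delta_t$ and $m_t$, and \cn{4} is by $\|\g_t\|_*\le G$ and strong convexity.

Add Eq.~\eqref{eq:upper} and \eqref{eq:lower} and sum over $t$. The heights telescope to $h_{T+1}/\eta_T\le D^2/\eta_T$, which proves Eq.~\eqref{eq:general}. For the constant step size, the first two terms of Eq.~\eqref{eq:general} both equal $GD\sqrt{T/(2\alpha)}$. For the decreasing step size, both are at most $GD\sqrt{T/\alpha}$, since $\sum_{t=1}^Tt^{-1/2}\le2\sqrt T$. This gives Eq.~\eqref{eq:fixed} and \eqref{eq:anytime}.
\end{proof}

\noindent\emph{This completes the proof of the main theorem. The rest of the appendix concerns the other statements.}

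\begin{proof}[Proof of Theorem \ref{thm:strong}]
The function
\[
C=\frac{1}{t+1}\Big(tL_t+\frac{m_t-(F_t-\sigma\psi)}{\sigma}\Big)
\]
is concave, and $\sigma(t+1)(\psi-C)=F_t+\sigma t(\psi-L_t)-m_t$. By Eq.~\eqref{eq:fiol}, this is nonnegative and vanishes at $\w_{t+1}$. So $C\le L_{t+1}$ by Lemma \ref{lem:touch}. This time assume $\psi(\w^*)=0$, so that $h_t=L_t(\w^*)=-B_\psi(\w^*,\w_t)\le0$. Evaluating at $\w^*$ gives
\[
m_t-F_t(\w^*)\le\sigma\big((t+1)h_{t+1}-th_t\big).
\]
The sum of the right side over $t\in[T]$ is at most $-\sigma h_1=\sigma B_\psi(\w^*,\w_1)$. Now add Eq.~\eqref{eq:lower}, which does not involve $D$, and use $\sum_{t=1}^T1/t\le1+\log T$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stable}]
Summing Eq.~\eqref{eq:rise} at $\w^*$ and using $L_{T+1}\le\psi$, we have
\[
\sum_{t=1}^T\big(m_t-F_t(\w^*)\big)\le\frac{\psi(\w^*)-L_1(\w^*)}{\eta}=\frac{\|\w_1-\w^*\|_2^2}{2\eta}.
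\]
For $\x_t\ne\mathbf 0$ and $a=\x_t^T(\w_{t+1}-\w_t)$,
\[
f_t(\w_t)+r(\w_{t+1})-m_t\overset{\cn{1}}{\le}-p_ta-\Big(\gamma+\frac{1}{\eta\|\x_t\|_2^2}\Big)\frac{a^2}{2}
\overset{\cn{2}}{\le}\frac{\eta\|\x_t\|_2^2\,p_t^2}{2(1+\gamma\eta\|\x_t\|_2^2)},
\]
where \cn{1} is by the strong convexity of $\phi_t$ and $|a|\le\|\x_t\|_2\|\w_{t+1}-\w_t\|_2$, and \cn{2} is by maximizing over $a$. For $\x_t=\mathbf 0$, the loss $f_t$ is constant and the left side is at most $0$, so the final bound still holds. Sum over $t$, add the previous display, and use $\sum_{t=1}^T(r(\w_t)-r(\w_{t+1}))\le r(\w_1)$.
\end{proof}

\begin{proof}[Counterexamples for Remark \ref{rem:const}]
Throughout, $\Omega=[0,1]$, $\psi(w)=w^2/2$, $r=0$ and $w_1=1$, so that $\alpha=1$ and we may take $D^2=\frac12$. Call the losses \emph{alternating} if $f_t(w)=w$ for odd $t$ and $f_t(w)=1-w$ for even $t$. For these linear losses $G=1$, and the printed update is a gradient step of length $2\eta_t$ followed by projection onto $[0,1]$. In all three examples $w^*=0$ and $\delta_t\ge0$.

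For Eq.~\eqref{eq:fixed}, take $T=9$ alternating losses. Then $2\eta_t=\frac23$ and the iterates alternate between $1$ and $\frac13$. Hence $R_T=5+\frac83-4=\frac{11}{3}$, while the bound is at most $3$.

For Eq.~\eqref{eq:anytime}, take $2n$ alternating losses followed by twelve losses $f_t(w)=w$. Then $2\eta_t=\sqrt{2/t}$, $w_2=0$ and $w_3=1$. From round $3$ to round $2n$ the steps alternate in sign and shrink. So no projection occurs, and $w_{2n+1}\ge w_4=1-\sqrt{2/3}>0.18$. Rounds $2j-1$ and $2j$ together contribute $w_{2j-1}-w_{2j}\ge1/\sqrt j$ to the regret, which gives at least $2\sqrt n-2$ in total. Each of the last twelve rounds contributes at least $0.18-12/\sqrt n$. Hence $R_T\ge2\sqrt n+0.16-o(1)$ as $n\to\infty$, while the bound is at most $\sqrt{2T}=2\sqrt n+o(1)$.

For the bound with $\log T$, take $T=1$, $\sigma=1$ and $f_1(w)=w+w^2/2$. Then $R_1=\frac32$, while the printed bound is at most $B_\psi(0,1)=\frac12$.
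\end{proof}

\end{document}
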